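\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the eigenvectors inside the semicircle of heavy-tailed random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to factors $N^{o(1)}$, how delocalized the eigenvectors with
eigenvalue in $[-2,2]$ are, for $N\times N$ real symmetric matrices with
{\sc iid} entries of variance $1/N$. The entries are assumed to have a smooth,
even, positive density with power-law tails of exponent $\mu>2$, such as a
Student law. Delocalization is complete throughout the band if and only if
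$\mu\ge4$. For $2<\mu<4$, with probability tending to one, every such
eigenvector at distance $\kappa$ from the edge has largest squared component
$N^{-1+o(1)}/(\kappa+N^{1-\mu/2}+N^{\mu-4})$, and we obtain its participation
ratios to the same accuracy. The inverse participation ratio is $N^{-1+o(1)}$
throughout the band if and only if $\mu\ge7/2$. The anomaly is strongest at
$\mu=10/3$, where components of size $N^{-1/6+o(1)}$ appear.
\end{abstract}

\maketitle

The delocalization of eigenvectors is among the most robust properties of large
random matrices. For a Wigner matrix with light-tailed entries, every component
of every unit eigenvector is at most $N^{-1/2+o(1)}$, right up to the edges of
the semicircle \cite{ESY,EYY}. This property, called complete delocalization,
enters most proofs of universality. It also provides a practical benchmark: an
eigenvector that is pure noise is expected to have an inverse participation
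ratio $w_4=\sum_iv_i^4$ of order $1/N$.

Suppose now that the entries have power-law tails of exponent $\mu>2$. Biroli,
Bouchaud and Potters \cite{BBP} found that an entry $S$ with $|S|>1$ expels an
eigenvalue $|S|+1/|S|$ from the band $[-2,2]$, with an eigenvector of weight
$1-S^{-2}$ on two sites. This state dissolves as $|S|$ decreases to $1$. They
concluded that the top eigenvector is completely delocalized for $\mu>4$ and
localized for $\mu<4$. The corresponding eigenvalue laws have since been proved
\cite{ABP,LY,Dia}, as has the localization of the top eigenvectors
\cite{BGP,Han}. Inside the band, the local semicircle law holds up to the edge
with $4+\epsilon$ moments \cite{GNTT}. With only $2+\epsilon$ moments, Aggarwal
\cite{Agg} proved complete delocalization at any fixed distance from the edge.
It is therefore tempting to extend the delocalization statement of \cite{BBP} to
all eigenvectors that stay in the band, for all $\mu>2$. We prove in this letter
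that this extension fails for every $2<\mu<4$, and we find the exponents that
replace it. The lower bound comes from entries slightly \emph{smaller} than one,
which in the single-entry calculation expel no eigenvalue. The closest earlier
results concern light-tailed matrices with a bounded number of spikes, where a
nearly critical spike biases the non-outlier eigenvectors in its direction
\cite{BKYY,BW}. Here the number of spikes is a power of $N$, their strengths
accumulate at the critical value, and for $\mu<10/3$ they change the density of
states at the edge.

Let $M_{ij}=M_{ji}=x_{ij}/\sqrt N$, where the $x_{ij}$, $i\le j$, are {\sc iid}
with unit variance. We assume throughout that their density $p$ is even and
smooth, with
\begin{equation}\label{law}
p(x)\ge c\,(1+|x|)^{-1-\mu},\qquad
|p^{(j)}(x)|\le C_j(1+|x|)^{-1-\mu}\quad(j\ge0).
\end{equation}
The Student law with $\mu$ degrees of freedom, scaled to unit variance, is an
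example. Until further notice $2<\mu<4$. We set
\begin{equation}\label{delta}
t=N^{1-\mu/2},\qquad n=Nt,\qquad \kappa(E)=\bigl|2-|E|\bigr|,\qquad
\delta(E)=\bigl(\kappa(E)+t+n^{-2}\bigr)^{1/2},
\end{equation}
so that the matrix has about $n$ entries of order one. Write
$w_{2q}(v)=\sum_i|v_i|^{2q}$. Our result is the following.

\medskip
\emph{Theorem. Assume (\ref{law}) with $2<\mu<4$, and fix $q\ge1$ and
$\gamma>0$. With probability tending to one, the following hold.}

\emph{(i) Every unit eigenvector $v$ of $M$ with eigenvalue
$|\lambda|\le2+N^{-2/3}\log N$ satisfies, with $\delta=\delta(\lambda)$,}
\begin{equation}\label{main}
N^{-\gamma}\le N\delta^2\,\|v\|_\infty^2\le N^{\gamma},\qquad
N^{-\gamma}\le\frac{w_{2q}(v)}{N^{1-q}+n\delta\,(N\delta^2)^{-q}}\le N^{\gamma}.
\end{equation}

\emph{(ii) If in addition $\delta\le N^{-\gamma}$, then
$v_i^2\ge N^{-\gamma}/(N\delta^2)$ for at least $n\delta$ indices $i$ whose row
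contains an entry with $1-N^\gamma\delta<|M_{ij}|<1$.}

\emph{(iii) For every $x\in[N^{-2/3+\gamma},1]$ there is an eigenvalue in
$[2-x,2-x/8]$.}
\medskip

The form of $\delta$ has a simple heuristic reading. As for a single spike, a row
containing an entry $S$ should carry a weight of order
$1/(N[(1-|S|)^2+\kappa])$. This resonance is cut off in two ways. The entry
closest to one in modulus misses it by about $1/n$, and the large entries
together smear the edge over a width $t$. About $n\delta$ rows then have weight
$1/(N\delta^2)$, which gives (\ref{main}).

For the proof we fix a small $\epsilon>0$ and put
\[
\ell=N^{\epsilon},\quad \tau=N^{-\epsilon^2},\quad s=1-\tau,\quad
k=\lceil\ell^2\rceil,\quad \rho_0=(t+N^{-2/3})^{1/2},\quad
\rho(E)=(\kappa(E)+\rho_0^2)^{1/2}.
\]
Since $t^2n^{-2}=N^{-2}$, we have $\max(t,n^{-2})\ge N^{-2/3}$, and so $\delta$ is
comparable to $\rho+1/n$. Positive constants $C,c$ may change from line to line.
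When they occur as exponents they depend only on $\mu$ and $q$. We write
$X\lesssim Y$ for $X\le\tau^{-C}Y$. We take $\epsilon$ so small that
$\tau^{-C}\ll\ell^{1/10}$ and $\ell^C\ll N^{\min(c,\gamma)}$ for the finitely many
exponents that occur. It is then enough to prove (\ref{main}) with $\ell^C$ in
place of $N^\gamma$. An event is \emph{overwhelming} if it fails with probability
$O(N^{-D})$ for every $D$. As $-M$ has the law of $M$, we need only consider
energies in $\cI=[0,2+N^{-2/3}\log N]$.

We begin with an auxiliary problem, in which a fixed matrix is perturbed by weak
Gaussian noise. Let $A_0$ be a real symmetric matrix of size at most $N$, and let
$m_0(\omega)=N^{-1}\tr(A_0-\omega)^{-1}$. Let $W_0$ be a GOE matrix of the same
size, with variance $1/N$ off the diagonal and $2/N$ on it. By \cite{Biane}, for
each $z=E+i\eta$ with $\eta>0$ there is a unique $\omega$ in the upper half-plane
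such that
\begin{equation}\label{sub}
\omega-\tau m_0(\omega)=z,
\end{equation}
and $\fm(z)=m_0(\omega)$ is the Stieltjes transform of a finite positive measure.
In particular $\eta\im\fm(E+i\eta)$ increases with $\eta$. The imaginary part of
(\ref{sub}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{constraint}
\im\omega=\eta+\tau\im\fm,\qquad
\frac{\tau}{N}\tr|A_0-\omega|^{-2}<1,\qquad |\fm|\le\tau^{-1/2}.
\end{equation}

\medskip
\emph{(A) Suppose that $\eta\le1$ and $N\eta\im\fm\ge\ell$. Let
$G=(A_0+\sqrt\tau W_0-z)^{-1}$, let $e$ be a fixed real vector, and let
$g_0=\langle e,(A_0-\omega)^{-1}e\rangle$. With overwhelming probability,
uniformly in $A_0$, $z$ and $e$,}
\[
|N^{-1}\tr G-\fm|\le\tfrac12\im\fm,\qquad
|\langle e,Ge\rangle-g_0|\le\tfrac12\im g_0 .
\]

This is a variant of known estimates obtained by the method of characteristics
\cite{vSW,HL}; see also \cite{CEH} for eigenvectors of such models. We include the
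proof because we need it with no assumption on $A_0$. Take $e\ne0$, and let
$(B_u)_{u\le\tau}$ be a symmetric matrix Brownian motion ending at
$\sqrt\tau W_0$. Put $z_u=\omega-u\fm$, $\eta_u=\im z_u$ and
$G_u=(A_0+B_u-z_u)^{-1}$. By (\ref{constraint}), $2/N\le\eta\le\eta_u\le2$. With
$\Delta_u=N^{-1}\tr G_u-\fm$ and $g_u=\langle e,G_ue\rangle$, It\^o's formula reads
\begin{equation}\label{ito}
dG_u=-G_u\,dB_u\,G_u+\Delta_uG_u^2\,du+N^{-1}G_u^3\,du .
\end{equation}
Stop the process as soon as $|\Delta_u|\ge\ell^{1/2}/(N\eta_u)$ or
$|g_u-g_0|\ge\frac12\im g_0$. Until then $|\Delta_u|\le\ell^{-1/2}\im\fm$. We use
repeatedly that $|G_u|^2=\im G_u/\eta_u$ and $d\eta_u=-\im\fm\,du$.

In the normalized trace of (\ref{ito}), the martingale has quadratic variation at
most $\int_0^u2N^{-3}\tr|G_r|^4\,dr\le2/(N\eta_u)^2$, and the last term integrates
to at most $2/(N\eta_u)$. Apply the exponential martingale inequality on each of
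the $O(\log N)$ time intervals on which $\eta_u$ halves. With overwhelming
probability, up to the stopping time,
\[
|\Delta_u|\le\frac{\ell^{1/8}}{N\eta_u}+\int_0^u\beta_r|\Delta_r|\,dr,
\qquad \beta_r=(1+\ell^{-1/2})\frac{\im\fm}{\eta_r}.
\]
Since $\exp\int_r^u\beta\le2\eta_r/\eta_u$, Gronwall's lemma gives
$|\Delta_u|\le C\ell^{1/8}\log N/(N\eta_u)$. Next,
$\int_0^\tau du/(N\eta_u^2)\le1/\ell$. Hence the drift of $g_u$ integrates to at
most $C\ell^{-1/2}\im g_0$, and its quadratic variation is at most
$C(\im g_0)^2/\ell$. Thus $|g_u-g_0|\le\ell^{-1/4}\im g_0$ with overwhelming
probability. On these events the process is not stopped, which proves (A).

We now return to the heavy-tailed matrix, and give it a Gaussian component by the
reverse heat flow of \cite{EPRSY}. For small $u>0$ and a fixed $L\ge2$, let
$p_u=\sum_{j<L}(-u/2)^jp^{(2j)}/j!$. By (\ref{law}), $p_u=p\,(1+O(u))$ uniformly,
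and $p_u$ is an even probability density of variance $1-u$. If $\phi_u$ is the
centred Gaussian density of variance $u$, then
\[
\partial_u(\phi_u*p_u)=\frac{(-u/2)^{L-1}}{2\,(L-1)!}\,\phi_u*p^{(2L)},
\qquad\text{so that}\qquad \|\phi_u*p_u-p\|_1\le Cu^L .
\]
Choose $L$ with $\tau^L\le N^{-3}$. Let $\sqrt NA$ be symmetric with independent
entries, of density $p_\tau$ off the diagonal and $p_{2\tau}$ on it, and let $W$ be
an independent GOE matrix. Then $M$ can be coupled to coincide with
\[
H=A+\sqrt\tau\,W
\]
with probability $1-O(1/N)$, and we work with $H$ from now on. The density of
$A_{ij}$ is comparable to $(t/N)|x|^{-1-\mu}$ for $|x|\ge N^{-1/2}$. Any entry $X$
of $A$ or $H$ therefore satisfies, for all $h>0$,
\begin{equation}\label{tails}
\PP(|X|>h)\le\frac{Ct}{N}h^{-\mu},\qquad
\EE X^21_{|X|>h}\le\frac{Ct}{N}h^{2-\mu},\qquad
\EE X^41_{|X|\le h}\le\frac{Ct}{N}h^{4-\mu}.
\end{equation}

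Let $\sigma_s$ be the semicircle law of variance $s$, with support
$\cB=[-2\sqrt s,2\sqrt s]$. Its Stieltjes transform $y=m_{\rm sc}(\omega)$ obeys
$\omega=-1/y-sy$ and $|y|\le s^{-1/2}$. It equals $-1$ at
\[
\omega_*=1+s,\qquad\text{where}\qquad\dist(\omega_*,\cB)\ge\tau^2/4 .
\]
We will see that (\ref{sub}) sends the edge of $H$ close to $\omega_*$, which lies
outside the band of $A$. So we need fine information only about the eigenvalues of
$A$ that lie outside its band. Call an eigenvalue $d_a$ of $A$ an \emph{outlier} if
$\dist(d_a,\cB)\ge\tau^3/4$. For a set $T$ of indices, let $A^{(T)}$ be the minor
with these rows and columns removed, and let
$m_T(\omega)=N^{-1}\tr(A^{(T)}-\omega)^{-1}$.

\medskip
\emph{(B) On an event $\Omega$ of probability tending to one, determined by $A$:}

\emph{(B1) $|N^{-1}\tr f(A)-\int f\,d\sigma_s|\lesssim t\,\|f\|_{C^9}$ for all smooth
$f$ supported in $[-3,3]$;}

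\emph{(B2) there are $\lesssim n$ outliers in all, and $\lesssim1+n|J|$ in every
interval $J\subset[-6,6]$;}

\emph{(B3) no eigenvalue of $A$ lies within $1/(\ell n)$ of $\omega_*$.}
\medskip

To prove (B1), let $\widehat A$ be $A$ with its entries of modulus above $1$ set to
zero. Let $G=(\widehat A-z)^{-1}$ and $m=N^{-1}\tr G$, where $\eta\le1$. The rank of
$A-\widehat A$ has mean $O(n)$, so $\EE|m_\emptyset(z)-m|\le Ct/\eta$ by
interlacing. Changing the entry $(i,j)$ from $0$ to $x$ changes $(G^2)_{ij}$ by
$O(|x|\eta^{-3})$. It changes $m$ by $O(|x||(G^2)_{ij}|/N+x^2/(N\eta^3))$, with $G$
evaluated before or after the change. The Efron--Stein inequality and
(\ref{tails}) give
\[
\EE|m-\EE m|^2\le CN^{-3}\,\EE\tr|G|^4+C(t/N)\eta^{-6}\le Ct^2\eta^{-6}.
\]
For a symmetric variable $x$, Taylor's formula gives
$\EE\,xF(x)=\EE x^2\,\EE F'(x)+O(\EE x^4\|F'''\|_\infty)$. Apply this to each term
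of $1+zm=N^{-1}\sum_{ij}\widehat A_{ij}G_{ij}$. With $\bar m=\EE m$ we get
$1+z\bar m+s\bar m^2=O(t\eta^{-6})$. The left side equals
$(\bar m-m_{\rm sc})(z+s\bar m+sm_{\rm sc})$, and the second factor has imaginary
part at least $\eta$. Hence $\EE|m_\emptyset(z)-m_{\rm sc}(z)|\le Ct\eta^{-7}$. By
the Helffer--Sj\"ostrand formula, the quantity in (B1) is at most
\[
C\|f\|_{C^9}\int_{-3}^3dE\int_0^1d\eta\;\eta^8\,|m_\emptyset(z)-m_{\rm sc}(z)| .
\]
The integral does not involve $f$ and has mean $O(t)$, so Markov's inequality
proves (B1).

For (B2) and (B3) we average over the large entries, in the spirit of the Wegner
estimate and its higher-order versions \cite{Weg,CGK}. Let $\theta=\tau^7$, and let
$A^<$ keep only the entries of modulus at most $\theta$. We use Vu's theorem
\cite{Vu}: a symmetric matrix with independent centred entries of variance at most
$s/N$, bounded by $\theta\le c/\log^2N$, has norm at most
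$2\sqrt s+C\theta^{1/2}\log N$ with probability tending to one. By Talagrand's
inequality \cite{Tal}, this norm exceeds its median by $x$ with probability at most
$4e^{-cx^2/\theta^2}$. So the event
$\mathcal G=\{\|A^<\|\le2\sqrt s+\tau^3/8\}$ is overwhelming. On it the number of
outliers is at most the rank of $A-A^<$, which is $\lesssim n$ with probability
tending to one.

The spectrum of $A$ is almost surely simple. If $\psi_a$ is the unit eigenvector
for $d_a$, then $\partial d_a/\partial A_{ij}$ equals $2\psi_a(i)\psi_a(j)$ for
$i<j$ and $\psi_a(i)^2$ for $i=j$. On $\mathcal G$, every outlier thus obeys
\begin{equation}\label{virial}
\frac{\tau^3}{8}\le|\langle\psi_a,(A-A^<)\psi_a\rangle|
\le\sum_{i\le j}|A_{ij}|\,1_{|A_{ij}|>\theta}
\Bigl|\frac{\partial d_a}{\partial A_{ij}}\Bigr| .
\end{equation}
Let $J$ be an interval at distance at least $\tau^3/4$ from $\cB$, and let $\nu$ be
the number of eigenvalues in $J$. Freeze all entries except $x=A_{ij}$. For all but
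finitely many $\lambda$, $\det(A-\lambda)$ is a nonzero polynomial in $x$ of degree
at most two, so at most two pairs $(a,x)$ satisfy $d_a(x)=\lambda$. A change of
variables gives
\[
\int\sum_a1_{d_a(x)\in J}\,|d_a'(x)|\,dx\le2|J| .
\]
The value $\nu_{ij}$ of $\nu$ at $x=0$ is independent of $A_{ij}$, and
$|\nu-\nu_{ij}|\le2$. Sum (\ref{virial}) over $d_a\in J$, multiply by $\nu^b$, bound
$\nu^b$ by $(\nu_{ij}+2)^b$ in the term $(i,j)$, and integrate first over $A_{ij}$.
For $|x|>\theta$, the product of $|x|$ and the density is at most
$C(t/N)\theta^{-\mu}$. We obtain, for all integers $b\ge0$,
\[
\EE\,\nu^{b+1}1_{\mathcal G}\le\Lambda\,\EE(\nu+4)^b,\qquad
\Lambda=C\tau^{-3}\theta^{-\mu}n|J|\lesssim n|J| .
\]
The case $b=0$ proves (B3). By induction $\EE\nu^b\le C_b(1+\Lambda)^b$, so
$\nu\le(1+\Lambda)/\tau$ with overwhelming probability. Covering by intervals of
length $1/n$ proves (B2).

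These estimates control the minors as well. Let $0\le\chi\le1$ be a smooth cutoff,
equal to $1$ within $\tau^3/4$ of $\cB$ and to $0$ beyond $\tau^3/2$, with
$\|\chi\|_{C^9}\lesssim1$. Apply (B1) to $\chi(x)/(x-\omega)$, use (B2) for the
remaining terms, and use interlacing to pass to the minor. On $\Omega$,
\begin{equation}\label{mT}
|m_T(\omega)-m_{\rm sc}(\omega)|\lesssim t+\frac{\ell^2}{N\im\omega}
\qquad\text{if }|T|\le2k,\ |\omega|\le5,\ \dist(\omega,\cB)\ge\tau^3 .
\end{equation}

The next step shows that most entries of order one sit in a typical environment.
Fix an interval $J\subset[\frac12,2]$ of length $r\ge\ell^3/n$, and a point $\zeta$
with $|\zeta|\le5$, $\dist(\zeta,\cB)\ge\tau^3$ and $\im\zeta\ge\ell^{-10}\rho_0$.
Fix also $k'\in\{1,k\}$, and let $(X,s_X)$ be $(A,s)$ or $(H,1)$. Call a pair $i<j$
\emph{resonant} if $|A_{ij}|\in J$. Discard the resonant pairs that share an index
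with another one. Cut the lexicographic list of the others into \emph{groups} of $k'$
pairs, dropping the remainder. We identify a group with its set $T$ of $2k'$
indices. Let $S_T$ be $A_{TT}$ with all but the resonant entries set to zero, and
let $K=X_{TT^c}$. The group is \emph{good} if
\begin{equation}\label{good}
\|X_{TT}-S_T\|+\|K(A^{(T)}-\zeta)^{-1}K^\top-s_Xm_{\rm sc}(\zeta)I\|
\le N^{-c_0}\rho_0 ,
\end{equation}
where $c_0>0$ is a small constant depending only on $\mu$.

\medskip
\emph{(C) The probability that $\Omega$ holds and fewer than $cnr/k'$ groups are
good is $O(N^{-c})$.}
\medskip

Indeed, the number of resonant pairs is binomial, with mean comparable to
$nr\ge\ell^3$, and the mean number discarded is $O(nr\,t)$. So there are at least
$cnr/k'$ groups with probability $1-O(t)$. Now condition on the resonant pairs and
their values in $A$. The other entries remain independent and symmetric, they still
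obey (\ref{tails}), and their variances change by $O(t/N)$. For each group, $K$ is
independent of $A^{(T)}$. Write $G=(A^{(T)}-\zeta)^{-1}$. Since $N\rho_0^3\ge1$,
(\ref{mT}) shows that on $\Omega$
\[
|m_T(\zeta)-m_{\rm sc}(\zeta)|\le\ell^C\rho_0^2,\qquad
\tr|G|^2=N\im m_T(\zeta)/\im\zeta\lesssim N .
\]
Fix any $A^{(T)}$ with these two properties, and set to zero the entries of $K$ of
modulus above $h=t^{1/8}$. By (\ref{tails}) this alters $K$ with probability
$O(kt^{1/2})$. After truncation, $KGK^\top$ has mean
$(s_X+O(t^{3/4}))\,m_T(\zeta)I$. Each of its entries has variance at most
$C(t/N)h^{4-\mu}\tr|G|^2\lesssim h^{4-\mu}\rho_0^2$. The entries of $X_{TT}-S_T$ have
second moment at most $C/N\le CN^{-1/3}\rho_0^2$. By Chebyshev's inequality, the
probability that $\Omega$ holds and $T$ is not good is $O(N^{-c})$. Markov's
inequality for the fraction of such groups proves (C).

A first consequence is that, for heavy enough tails, the outliers of $A$ leave no
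wide gap near $\omega_*$.

\medskip
\emph{(D) Let $\mu<10/3$ and $r_0=\ell^{-8}\sqrt t$. With probability tending to one,
for every real $x$ with $|x-\omega_*|\le\ell^5\sqrt t$, at least $nr_0/\ell$
eigenvalues of $A$ lie within $r_0$ of $x$.}
\medskip

To see this, put $r=\ell^{-1/2}r_0$, let $x$ range over a grid of mesh $r$ in this
window, and let $\zeta=x+ir$. The function $F(\zeta)=\zeta+sm_{\rm sc}(\zeta)$ has
$F(\omega_*)=1$, and $|F'|\lesssim1$ in this region. Apply (C) with $X=A$, $k'=1$ and
$J=[F(x),F(x)+r]$. This is allowed because $n\sqrt t=N^{(10-3\mu)/4}$ is a positive
power of $N$, and the conclusion holds at all $\ell^C$ grid points at once.

For a good pair $T=\{i,j\}$ let
$\varphi_{ij}=(e_i+\operatorname{sgn}(A_{ij})e_j)/\sqrt2$. The inverse of the block
$[(A-\zeta)^{-1}]_{TT}$ is the Schur complement
$A_{TT}-\zeta-K(A^{(T)}-\zeta)^{-1}K^\top$. By (\ref{good}), it maps $\varphi_{ij}$
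to a vector of norm $\lesssim r$. Therefore
\[
\sum_a\frac{\psi_a(i)^2+\psi_a(j)^2}{|d_a-\zeta|^2}
\ge\bigl\|[(A-\zeta)^{-1}]_{TT}\bigr\|^2\gtrsim r^{-2}.
\]
The terms with $|d_a-x|>r_0/2$ contribute at most $8/(\ell r^2)$, which is
negligible. The other terms must then have
$\sum_a(\psi_a(i)^2+\psi_a(j)^2)\gtrsim1$. Summing over the good pairs, which are
disjoint, we find $\gtrsim nr$ eigenvalues within $r_0/2$ of $x$. This proves (D).
When $\mu<10/3$ we include this event in $\Omega$ from now on.

We can now locate the solution $\omega$ of (\ref{sub}).

\medskip
\emph{(E) On $\Omega$, let $A_0=A^{(T)}$ with $|T|\le2k$, and let $E\in\cI$ and
$\rho=\rho(E)$. Then}
\begin{equation}\label{Ea}
\im\fm(E+i\eta)\le\ell\,(\rho^2+\eta)^{1/2}\qquad(0<\eta\le1).
\end{equation}
\emph{The equation $N\eta\im\fm(E+i\eta)=\ell^3$ has a unique solution $\eta_*$, with
$\eta_*\le\ell^3\rho_0^2$. At $z=E+i\eta_*$,}
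\begin{equation}\label{Eb}
|\omega-\omega_*|\le\ell^2\rho,\qquad \im\fm\ge\ell^{-C}\rho,\qquad
\im\omega\ge\ell^{-C}\rho,\qquad \eta_*\le\frac{\ell^C}{N\rho}.
\end{equation}

For $\eta\le1$ we have $|\omega|\le4$ by (\ref{constraint}). Moreover
$\dist(\omega,\cB)\ge\tau^3$. Otherwise (B1) and interlacing would give at least
$cN\tau^{9/2}$ eigenvalues of $A_0$ within $2\tau^3$ of $\omega$, so that
$\tau N^{-1}\tr|A_0-\omega|^{-2}\ge c\tau^{-1/2}$, contrary to (\ref{constraint}).
Thus (\ref{mT}) applies. Put $y=m_{\rm sc}(\omega)$, so that $\im y>0$ and
$c\le|y|\le2$. Equation (\ref{sub}) becomes
\begin{equation}\label{quad}
y^2+z'y+1=0,\qquad z'=z+\tau(\fm-y).
\end{equation}
Now $(1+y)^2=(2-z')y$ and $\omega-\omega_*=-(1+y)(1+sy)/y$. Hence
\begin{equation}\label{loc}
(\im\omega)^2\le|\omega-\omega_*|^2\le C|1+y|^2\le C(\kappa+\eta+|\fm-y|).
\end{equation}
With (\ref{mT}) this gives
$\im\omega\lesssim(\kappa+\eta+t)^{1/2}+(\ell^2/N)^{1/3}$, and (\ref{Ea}) follows
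from $\im\fm\le\im\omega/\tau$.

The increasing function $\eta\im\fm$ tends to $0$ with $\eta$. At $\eta=1$ it is at
least $c$, because $\im\omega\ge1$ and most eigenvalues of $A_0$ lie in $[-3,3]$. So
$\eta_*$ exists and is less than $1$. At $\eta=\eta_*$ we have
$N\im\omega\ge\tau\ell^3/\eta_*$, and (\ref{mT}) reads
$|\fm-y|\lesssim t+\eta_*/\ell$. Suppose that $\eta_*>\ell^3\rho_0^2$. Then
$|\fm-y|=o(\eta_*)$, so $\im z'\ge\eta_*/2$ and $-1\le\re z'\le2+\eta_*$. In this
region the root of (\ref{quad}) in the upper half-plane has
$\im y\ge c\sqrt{\eta_*}$. It follows that $\ell^3\ge cN\eta_*^{3/2}$, a
contradiction. So $\eta_*$ and $|\fm-y|$ are both at most $\ell^3\rho_0^2$. By
(\ref{loc}), $|\omega-\omega_*|$ and $|1+y|$ are both at most $\ell^2\rho$.

It remains to prove $\im\fm\ge\ell^{-C}\rho$, which implies the last two bounds in
(\ref{Eb}). There are three cases. If $\kappa\ge\ell^4\rho_0^2$, then $E<2$ and
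(\ref{quad}) gives $(y+E/2)^2=-(1-E^2/4)+o(\kappa)$. Thus $\im y\ge c\sqrt\kappa$ and
$\im\fm\ge c\rho$. If $\kappa<\ell^4\rho_0^2$ and $\mu\ge10/3$, then $\rho_0$ is
comparable to $N^{-1/3}$, and
$\im\fm=\ell^3/(N\eta_*)\ge c\rho_0\ge c\ell^{-2}\rho$.

Finally let $\kappa<\ell^4\rho_0^2$ and $\mu<10/3$. Then $|\omega-\omega_*|$ and
$|1+y|$ are at most $2\ell^4\sqrt t$, and
\[
\tau\int\frac{d\sigma_s(x)}{|x-\omega|^2}=\frac{\tau}{|y|^{-2}-s}
=1+O(\ell^4\sqrt t/\tau).
\]
So the band of $A_0$ almost saturates the inequality in (\ref{constraint}). Applying
(B1) and interlacing to $\chi(x)|x-\omega|^{-2}$, we deduce that
\[
N^{-1}\tr\bigl[(1-\chi(A_0))\,|A_0-\omega|^{-2}\bigr]\le\ell^5\sqrt t .
\]
If $\im\omega\le r_0$, then (D) at $x=\re\omega$ would make the left side at least
$(nr_0/\ell-4k)/(2Nr_0^2)\ge\ell^7\sqrt t/4$. Hence $\im\omega>r_0$, and
$\tau\im\fm=\im\omega-\eta_*\ge r_0/2$. This completes the proof of (E).

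The upper bounds in (\ref{main}) now follow. Fix a grid of $O(N^2)$ energies in $\cI$
with mesh at most $N^{-2}$, containing the points $2-2^{-j}$ for
$0\le j\le\log_2N$. Condition on $A$ in $\Omega$. Apply (A) with $A_0=A$ at all the
points $z=E+i\eta_*$ over this grid, and to all coordinate vectors. Let $v$ be a unit
eigenvector with eigenvalue $\lambda\in\cI$, and let $E$ be the nearest grid point.
Then
\[
v_i^2\le2\eta_*\im(H-z)^{-1}_{ii}
\le3\eta_*\im\omega\sum_a\frac{\psi_a(i)^2}{|d_a-\omega|^2}
\le\frac{\ell^C}{N}\sum_a\frac{\psi_a(i)^2}{(|d_a-\omega_*|+\delta)^2}.
\]
For the last step, (\ref{Eb}) gives $\eta_*\im\omega\le\ell^C/N$ and
$|d_a-\omega|\ge\ell^{-C}(|d_a-\omega_*|+\rho)$, and (B3) lets us replace $\rho$ by
$\rho+1/n$. We conclude that $\|v\|_\infty^2\le\ell^C/(N\delta^2)$. By Jensen's
inequality,
\[
w_{2q}(v)\le\ell^CN^{-q}\sum_a(|d_a-\omega_*|+\delta)^{-2q}.
\]
The eigenvalues that are not outliers contribute $\lesssim N$ to this sum. Since
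$n\delta\ge1$, (B2) leaves $\lesssim2^jn\delta$ outliers within $2^j\delta$ of
$\omega_*$, for each $j\ge0$. The outliers therefore contribute
$\lesssim n\delta^{1-2q}$, as required.

The same estimates give part (iii). Let $x'$ be the power of $2$ in $(x/4,x/2]$, let
$E=2-x'$, and write $m_H(z)=N^{-1}\tr(H-z)^{-1}$. If no eigenvalue lay within $x'/2$
of $E$, a term-by-term comparison would give
\[
\im m_H(E+i\eta_*)/\eta_*\le5\im m_H(E+ix')/x' .
\]
As $x'\ge\eta_*$, (A) applies at both points. By (\ref{Ea}) and (\ref{Eb}) we would
get $\ell^{-C}N\rho^2\le C\ell\rho/x'$. This is false, because
$N\rho x'\ge N^\gamma/4$.

We now turn to the lower bounds. A lower bound on the resolvent does not suffice,
since it only detects sums over neighbouring eigenvectors. To reach each eigenvector
we remove many rows at once and use the smallest singular value of a tall random
matrix, an idea taken from the no-gaps delocalization of \cite{RV}.

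Let $R\ge\rho_0/2$ be a power of $2$, and consider the eigenvalues $\lambda\in\cI$
with $R\le\rho(\lambda)<2R$. There are $O(\log N)$ such classes. Put
$r=\ell^3(R+1/n)$, which is comparable to $\ell^3\delta$. If $r>1/4$, the trivial
bounds $\|v\|_\infty^2\ge1/N$ and $w_{2q}\ge N^{1-q}$ are enough. Otherwise apply (C)
with
\[
X=H,\qquad k'=k,\qquad J=[1-2r,1-r],\qquad \zeta=\omega_*+iR .
\]
This gives at least $n\delta$ disjoint good groups. We claim that, outside an event of
probability $O(N^{-D})$ for every $D$, all good groups $T$ and all unit eigenvectors
$v$ of the class satisfy, on $\Omega$,
\begin{equation}\label{goal}
|v_T|^2\ge\frac{\ell^{-C}}{N\delta^2},
\end{equation}
where $v_T$ is the restriction of $v$ to $T$. Since $|T|=2k$, each good group then
contains an index with $v_i^2\ge\ell^{-C}/(N\delta^2)$. Together with
$w_{2q}\ge N^{1-q}$, this gives the lower bounds in (\ref{main}). It also gives part
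(ii), because by (\ref{good}) the resonant entries of a good group have
$1-3r\le|H_{ij}|\le1-r/2$.

To prove (\ref{goal}), fix a group $T$ and a grid energy $E$ with $\rho(E)$ comparable
to $R$. The groups are determined by $A$. All further events used below are
overwhelming given $A$, so they hold for all $T$ and $E$ at once. Let
$Y=H^{(T)}=A^{(T)}+\sqrt\tau W^{(T)}$. Define $\eta_*$, $z=E+i\eta_*$ and $\omega$ by
(E) with $A_0=A^{(T)}$, and set
\[
\Sigma_0(\omega)=K(A^{(T)}-\omega)^{-1}K^\top,\qquad \Sigma(z)=K(Y-z)^{-1}K^\top .
\]
Suppose that $T$ is good. Since $|m_{\rm sc}(\zeta)+1|\lesssim R$, we have
$\|\Sigma_0(\zeta)+I\|\lesssim R$. Taking the imaginary part gives
$\|K|A^{(T)}-\zeta|^{-1}\|^2\lesssim1$. By (\ref{Eb}), $|\omega-\zeta|\le\ell^CR$, and
$|x-\zeta|\le\ell^C|x-\omega|$ for all real $x$. The resolvent identity then yields
$\|\Sigma_0(\omega)+I\|\le\ell^CR$. Now $W^{(T)}$ is independent of $A$ and $K$, so we
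may apply (A) to the vectors $K^\top(e_i\pm e_j)$ with $i,j\in T$. By polarization,
each entry of $\Sigma(z)-\Sigma_0(\omega)$ is at most $C\|\im\Sigma_0(\omega)\|$ in
modulus. Hence
\begin{equation}\label{Sigma}
\|\Sigma(z)+I\|\le\ell^CR .
\end{equation}

Let $y_b$ and $f_b$ be the eigenvalues and orthonormal eigenvectors of $Y$, and put
$\xi_b=Kf_b$. Define $\eta_1<\eta_*$ by $N\eta_1\im\fm(E+i\eta_1)=\ell$. By (\ref{Ea})
and (\ref{Eb}),
\[
\frac{\ell^{-C}}{NR}\le\eta_1\le\eta_*\le\frac{\ell^C}{NR}.
\]
Let $\cN=\{b:|y_b-E|\le\eta_1\}$. Applying (A) at $E+i\eta_1$ shows that
$|\cN|\le3\ell$, which is much smaller than $k$. The imaginary part of (\ref{Sigma})
gives
\begin{equation}\label{imS}
\Bigl\|\sum_b\frac{\xi_b\xi_b^\top}{|y_b-z|^2}\Bigr\|\le\frac{\ell^CR}{\eta_*}
\le\ell^CNR^2 .
\end{equation}
Now let $v$ be any unit eigenvector with $|\lambda-E|\le N^{-2}$, and expand its
restriction to $T^c$ as $\sum_bc_bf_b$. The eigenvalue equation reads
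\begin{equation}\label{eig}
(y_b-\lambda)c_b=-\langle\xi_b,v_T\rangle,\qquad
(H_{TT}-\lambda)v_T+\sum_bc_b\xi_b=0 .
\end{equation}
For $b\notin\cN$ we have $|y_b-\lambda|\ge\ell^{-C}|y_b-z|$. The first equation,
(\ref{imS}) and $NR^2\ge1$ therefore imply
\begin{equation}\label{norm}
1=|v_T|^2+\sum_bc_b^2\le\sum_{b\in\cN}c_b^2+\ell^CNR^2|v_T|^2 .
\end{equation}
Eliminating the same coefficients from the second equation gives
\begin{equation}\label{near}
\sum_{b\in\cN}c_b\xi_b=-(H_{TT}-\lambda-\Sigma')v_T,\qquad
\Sigma'=\sum_{b\notin\cN}\frac{\xi_b\xi_b^\top}{y_b-\lambda}.
\end{equation}
For every $b$, whether in $\cN$ or not, the coefficients of $\xi_b\xi_b^\top$ in
$\Sigma'$ and in $\Sigma(z)$ differ by at most $\ell^C\eta_*/|y_b-z|^2$. So
$\|\Sigma'+I\|\le\ell^CR$, by (\ref{Sigma}) and (\ref{imS}). As $|\lambda-2|\le CR$,
the matrix $H_{TT}-\lambda-\Sigma'$ is within $\ell^CR$ of $S_T-I$ in norm.

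This is where the resonance enters. Let $\Pi$ be the $k\times2k$ matrix whose rows are
the orthonormal vectors $\varphi_{ij}$ of the pairs in $T$. Since
$S_T\varphi_{ij}=|A_{ij}|\varphi_{ij}$, we have $\|\Pi(S_T-I)\|\le2r$. Applying $\Pi$
to (\ref{near}) gives
\begin{equation}\label{res}
\Bigl|\sum_{b\in\cN}c_b\,\Pi\xi_b\Bigr|\le\ell^C\delta\,|v_T| .
\end{equation}
On the other hand, $A$ and $Y$ determine $\cN$, $\Pi$ and the $f_b$. Conditionally on
$A$ and $Y$ alone, the vectors $\Pi\xi_b\in\mathbb R^k$, $b\in\cN$, are independent
Gaussians with covariance $(\tau/N)I$. When $|\cN|\le3\ell$, the distance from one of
them to the span of the others is the norm of such a Gaussian in at least $k/2$
dimensions. Whatever the means, this distance exceeds $(\tau/N)^{1/2}$ with
probability at least $1-e^{-ck}$. On that event, for all choices of the coefficients,
\[
\Bigl|\sum_{b\in\cN}c_b\,\Pi\xi_b\Bigr|^2\ge\frac\tau N\max_{b\in\cN}c_b^2
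\ge\frac{\tau}{3\ell N}\sum_{b\in\cN}c_b^2 .
\]
With (\ref{res}) we get $\sum_{b\in\cN}c_b^2\le\ell^CN\delta^2|v_T|^2$, which is also
true if $\cN$ is empty. Inserting this in (\ref{norm}) and using $R\le C\delta$ proves
(\ref{goal}), and with it the theorem.

Let us finally read off the different regimes. We first dispose of $\mu\ge4$. For
$\mu\ge10/3$, the proof of the upper bounds did not use (C) or (D). Apart from the
reverse heat flow, it used only an upper bound on the density. When $\mu\ge4$ it
therefore applies with any exponent $\mu'\in(10/3,4)$ in place of $\mu$, and gives
$\|v\|_\infty^2\le N^{3-\mu'+\gamma}$ throughout the band. Letting $\mu'$ tend to $4$
gives complete delocalization. When $\mu<4$, both quantities in (\ref{main}) are
largest at the edge, and part (iii) provides eigenvalues close enough to it. So, with
maxima over the eigenvectors with $\lambda\in[-2,2]$, we have in probability
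$\max\|v\|_\infty^2=N^{-a_\infty+o(1)}$ and $\max w_4=N^{-a_4+o(1)}$, where
\[
a_\infty=\begin{cases}
2-\mu/2, & 2<\mu\le10/3,\\
\mu-3, & 10/3\le\mu\le4,\\
1, & \mu\ge4,
\end{cases}
\qquad\qquad
a_4=\begin{cases}
(6-\mu)/4, & 2<\mu\le10/3,\\
2\mu-6, & 10/3\le\mu\le7/2,\\
1, & \mu\ge7/2.
\end{cases}
\]
As $\mu$ decreases from $4$, the entry closest to one gets closer to it, and the edge
eigenvectors become more peaked. Below $10/3$ the smearing of the edge takes over, and
heavier tails make these eigenvectors \emph{more} extended again. For $2<\mu<4$ the
edge eigenvectors are bifractal: $w_{2q}=N^{1-q+o(1)}$ holds exactly for $q\le q_c$,
where $q_c=3/2$ if $\mu\le10/3$ and $q_c=1/(4-\mu)$ if $\mu\ge10/3$.

To summarize, for smooth even densities obeying (\ref{law}) we have found the sup-norm
and the participation ratios of every eigenvector in the band, up to factors
$N^{o(1)}$. The threshold $\mu=4$ of \cite{BBP} cannot be lowered by discarding the
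expelled eigenvalues, since it is also the exact threshold for complete delocalization
inside $[-2,2]$. The exponent of the inverse participation ratio detects the failure
only below $\mu=7/2$. We have not determined the factors $N^{o(1)}$, and we have not
treated laws without a smooth density or sample covariance matrices.

\end{document}
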